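# Solving convex set-valued optimization problems with an output-sensitive number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiobjective discretizations of a set-valued optimization problem use more and more objectives as the accuracy increases. We show that for convex problems the effort can be bounded by the size of the answer instead. We consider a compact feasible set, compact convex values in a fixed bounded subset of $\mathbb{R}^m$, and the lower-type, upper-type or set less relation. Let $N(\delta)$ be the least number of solutions that approximate the problem with error $\delta$. Suppose that $\varepsilon$ is small and that $N(\varepsilon/\sigma)\le\sigma^\kappa$ for an integer $\kappa\ge1$ and some $\sigma$ between $\ln^2(1/\varepsilon)$ and $1/\varepsilon$. We prove that every weakly minimal solution is then weakly $\varepsilon$-minimal for a subproblem with at most $20\kappa$ objectives. An algorithm that knows neither $\sigma$ nor $\kappa$ finds a certified approximation with error $\varepsilon$ from $\varepsilon^{-O(m\kappa)}$ scalar convex subproblems. For fixed $m$ and $\alpha\in(0,1]$, this is polynomial in $1/\varepsilon$ and $N(\varepsilon^{1+\alpha})$, whatever the number of variables. For $4\le\kappa\le\varepsilon^{-(m-1)/4}$, the exponent is optimal up to an absolute factor among deterministic methods based on monotone quasiconvex scalarizations. Our bounds count subproblems, not arithmetic operations.

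**Key Words: set-valued optimization, multiobjective optimization, approximation error, Helly-type theorem, output-sensitive algorithms**

**Mathematics subject classifications (MSC 2010): 90C48, 90C29, 90C60, 52A35**

## 1 Introduction

In the set approach to set-valued optimization, feasible points are ranked by order relations between their image sets. Such problems arise, for instance, in robust multiobjective optimization [5]; see [10] for the general theory. For convex image sets, Jahn [8] showed that the usual relations are described by the minimal and maximal values of linear functionals. A set optimization problem is therefore a problem with infinitely many objectives.

Eichfelder and Rocktäschel [7] turned this into a solution approach. They keep finitely many functionals, introduce $(\varepsilon,k^0)$-approximations of the solution set together with an approximation error, and show that approximating the resulting multiobjective problem yields such an approximation. They do not analyze the cost, and they point out that the error of a given approximation is hard to compute. For images in $\mathbb{R}^m$, their estimate calls for $p\approx\varepsilon^{-(m-1)}$ objectives, and a grid in the objective space then leads to about $\varepsilon^{-p}$ scalar problems. Bronshtein's entropy bound [2] reduces the number of reference sets to be tried to $\exp(O(\varepsilon^{-(m-1)/2}))$. Both counts remain exponential when a short list of solutions would do.

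Existing results on multiobjective approximation do not remove this difficulty. The general bounds for approximate Pareto sets [13] are exponential in the number of objectives. Algorithms that compete with the smallest approximation [4, 14] are efficient when that number is fixed. For convex problems in $n$ variables, Helly's theorem reduces each minimax subproblem to $n+1$ objectives; see [6] for an exact vectorization of maps with a convex graph. This does not help if $n$ is large. The closest dimension-free bound that we know comes from the sparse strategies of Althöfer [1] and of Lipton and Young [11]. If there is an approximation with $K$ points, they reduce a minimax subproblem to $O(\varepsilon^{-2}\ln K)$ objectives with error $O(\varepsilon)$. The factor $\varepsilon^{-2}$ again leads to an exponential count.

Our main tool is a Helly-type theorem without this factor. For bounded convex objectives, it shows that a small approximation forces every minimax subproblem to be almost determined by few objectives. One may therefore solve many small multiobjective problems in place of one large problem. This gives an algorithm that reaches error $\varepsilon$ with a number of scalar subproblems controlled by the smallest approximation at a finer accuracy $\varepsilon/\sigma$. The same subproblems determine the approximation error of any finite set up to $\varepsilon$.

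We also determine how large $\sigma$ has to be for deterministic methods based on monotone quasiconvex scalarizations. A polynomial count is possible exactly when $\sigma$ is at least a fixed positive power of $1/\varepsilon$. A quasi-polynomial count is possible exactly when $\sigma$ is at least of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. Without convexity, no $\sigma$ suffices for either.

Section 2 fixes the setting. Section 3 contains the Helly-type theorem and the algorithms, and Section 4 the examples that give the lower bounds. Section 5 collects the remaining questions.

## 2 Preliminaries

Let $m\ge2$, let $C\subseteq\mathbb{R}^m$ be a closed pointed convex cone with dual cone $C^*$, and let $k^0\in\operatorname{int}(C)$. We write $\mathcal K$ for the family of nonempty compact convex subsets of $C\cap(\{k^0\}-C)$. Any uniformly bounded family of nonempty compact convex sets can be moved into $\mathcal K$ by a translation and a scaling. Inequalities between vectors of objective values are componentwise, and $e$ is the all-ones vector. The order relations are

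$$A\preccurlyeq^l_C A':\Longleftrightarrow A'\subseteq A+C,\qquad A\preccurlyeq^u_C A':\Longleftrightarrow A\subseteq A'-C,$$

and $\preccurlyeq^s_C$ is their conjunction. We fix $*\in\{l,u,s\}$ and study

$$\min_{x\in S}F(x)\ \text{ w.r.t. }\preccurlyeq^*_C. \tag{SOP$^*$}$$

The set $B:=\{\ell\in C^*\mid\ell^\top k^0=1\}$ is compact, convex and of dimension $m-1$. For $\ell\in B$ put

$$g_{(l,\ell)}(A):=\min_{y\in A}\ell^\top y,\qquad g_{(u,\ell)}(A):=\max_{y\in A}\ell^\top y.$$

Let $T$ be $\{l\}\times B$, $\{u\}\times B$ or $\{l,u\}\times B$ for $*=l$, $u$ or $s$, respectively. Define $f_t(x):=g_t(F(x))$ for $t\in T$.

**Assumption 2.1** *The set $S$ is a nonempty compact convex subset of a real normed space, $F(x)\in\mathcal K$ for all $x\in S$, and all $f_t$ are lower semicontinuous. Moreover, for $x,x'\in S$ and $\lambda\in[0,1]$,*

$$F(\lambda x+(1-\lambda)x')\preccurlyeq^*_C\lambda F(x)+(1-\lambda)F(x').$$

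For $*=l$, the last condition holds whenever $F$ has a convex graph. We use the following known characterizations. The second may serve as the definition of weak minimality.

**Lemma 2.2** *[8, Lemma 2.1], [7, Theorem 3.3] Under Assumption 2.1, the following hold.*

*(i) For $A,A'\in\mathcal K$ and $\varepsilon\ge0$, we have $A-\{\varepsilon k^0\}\preccurlyeq^*_C A'$ if and only if $g_t(A)\le g_t(A')+\varepsilon$ for all $t\in T$.*

*(ii) A point $\bar x\in S$ is a weakly minimal solution of* (SOP$^*$) *if and only if no $x\in S$ satisfies $f_t(x)<f_t(\bar x)$ for all $t\in T$.*

In particular, every $f_t$ is convex with values in $[0,1]$. For a nonempty finite set $I\subseteq T$, we denote by (MOP($I$)) the problem of minimizing $(f_t)_{t\in I}$ over $S$. Up to the scaling of the functionals, this is the subproblem of [7]. Its scalarization with reference point $b$ is the convex problem

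$$V_I(b):=\inf_{x\in S}\ \max_{t\in I}\,(f_t(x)-b_t). \tag{SP($I,b$)}$$

Components of $b$ outside $I$ are ignored. The infimum is attained, and every minimizer is weakly minimal for (SOP$^*$) by Lemma 2.2. A point $\bar x$ is *weakly $\varepsilon$-minimal* for (MOP($I$)) if $V_I((f_t(\bar x))_{t\in I})\ge-\varepsilon$.

**Definition 2.3** *[7, Definition 3.14] A set $\mathcal A$ of weakly minimal solutions is an $(\varepsilon,k^0)$-approximation of* (SOP$^*$) *if each $x\in S$ admits an $a\in\mathcal A$ with $F(a)-\{\varepsilon k^0\}\preccurlyeq^*_C F(x)$. For $\mathcal A^1,\mathcal A^2\subseteq S$, put*

$$\mathrm{Err}(\mathcal A^1\mid\mathcal A^2):=\inf\{\varepsilon\ge0\mid\forall x\in\mathcal A^2\ \exists a\in\mathcal A^1\colon F(a)-\{\varepsilon k^0\}\preccurlyeq^*_C F(x)\}.$$

We write $N(\varepsilon)$ for the least cardinality of an $(\varepsilon,k^0)$-approximation. The requirement of weak minimality does not affect this number. Indeed, any $a\in S$ can be replaced by a minimizer of $x\mapsto\max_{t\in T}(f_t(x)-f_t(a))$, which is weakly minimal and no worse than $a$ in any $f_t$. Since $\mathcal K$ is totally bounded in the Hausdorff distance, $N(\varepsilon)$ is finite for $\varepsilon>0$.

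Throughout, *small $\varepsilon$* means $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on $C$ and $k^0$. The same dependence is allowed for positive constants denoted by $c$.

Put $\eta:=\varepsilon/13$. A net of $B$ gives a set $T_\varepsilon\subseteq T$ with $|T_\varepsilon|\le c\,\varepsilon^{-(m-1)}$ such that every $g_t$ differs on $\mathcal K$ by at most $\eta$ from some $g_{t'}$ with $t'\in T_\varepsilon$. Hence, for all $x,x'\in S$,

$$\max_{t\in T}\,(f_t(x)-f_t(x'))\le\max_{t\in T_\varepsilon}\,(f_t(x)-f_t(x'))+2\eta. \tag{2.1}$$

## 3 Output-sensitive vectorization

We first show that few objectives almost determine each problem (SP($T_\varepsilon,b$)). Afterwards, we use this to compute approximations.

### 3.1 Subproblems with few objectives

The next two results hold for any convex functions $f_1,\dots,f_p\colon S\to[0,1]$ on a convex set $S$. We write $f=(f_1,\dots,f_p)$ and $V:=V_{\{1,\dots,p\}}$. A set $\mathcal A\subseteq S$ is a *$\delta$-cover* if each $x\in S$ admits an $a\in\mathcal A$ with $f(a)\le f(x)+\delta e$.

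The proof of the main theorem relaxes the components of $b$ until most of them are irrelevant. A point of the cover tells us which components can be relaxed cheaply, and a random perturbation ensures that these are almost all. The multiplicative updates are reminiscent of Clarkson's reweighting [3], and the union bound over all possible records is a standard encoding device.

**Theorem 3.1** *Let $f_1,\dots,f_p\colon S\to[0,1]$ be convex, let $\delta\in(0,1)$, and let $\mathcal A$ be a $\delta$-cover with $K$ elements. Let $\tau>32$ and $n:=\lceil\log_2\max\{p,2/\delta\}\rceil$. Then for every $b\in\mathbb{R}^p$ there is a nonempty set $I\subseteq\{1,\dots,p\}$ with*

$$|I|\le\frac{2\ln(18\tau nK)}{\ln(\tau/32)}\qquad\text{and}\qquad V_I(b)\ge V(b)-17\tau n\delta .$$

*Proof.* Put $\gamma:=17\tau n\delta$. If $\gamma\ge1$, a single index with smallest $b_t$ suffices. So let $\gamma<1$. After adding a multiple of $e$ to $b$, we may assume $V(b)=0$. Then $b\ge0$, because $V(b)\ge-b_t$ for all $t$. The function $W(z):=V(b+z)$ is nonincreasing, and $W(0)=0$.

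*Step 1: a residual with small weighted mean.* Let $z\in\mathbb{R}^p$. We separate the convex set $f(S)-\{b+z\}+\mathbb{R}^p_+$ from $\{y\mid\max_t y_t<W(z)\}$. This gives a probability vector $w$ with

$$w^\top(f(x)-b-z)\ge W(z)\quad\text{for all }x\in S. \tag{3.1}$$

Consequently,

$$W(z')\ge W(z)-w^\top(z'-z)\quad\text{for all }z'\in\mathbb{R}^p. \tag{3.2}$$

As $\mathcal A$ is a finite $\delta$-cover, some $a\in\mathcal A$ satisfies $f(a)\le b+z+(W(z)+\delta)e$. Put $v:=\delta\lceil W(z)/\delta\rceil$. Using (3.1) with $x=a$, we obtain

$$d:=b+z+(v+\delta)e-f(a)\ge0\qquad\text{and}\qquad w^\top d\le2\delta. \tag{3.3}$$

*Step 2: a random process for each record.* Let $\Gamma:=\delta\mathbb Z\cap[-\gamma,0]$, so that $|\Gamma|\le18\tau n$. A *record* is a sequence $\pi=(a^j,v^j)_{j=1}^n$ in $\mathcal A\times\Gamma$. Let $\xi_t^j$, for $t\le p$ and $j\le n$, be independent and uniform on $[\frac12,1]$. For a fixed record, set $r^0:=\delta e$ and, in round $j=1,\dots,n$,

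$$z^j_t:=\xi^j_t\,r^{j-1}_t,\qquad d^j_t:=b_t+z^j_t+v^j+\delta-f_t(a^j).$$

Call $t$ *tight* in round $j$ if $0\le d^j_t\le r^{j-1}_t/\tau$, and put

$$r^j_t:=\begin{cases}z^j_t&\text{if $t$ is tight in round $j$,}\\ 8r^{j-1}_t&\text{otherwise.}\end{cases}$$

Let $I(\pi,\xi)$ consist of the indices that are tight in more than $n/2$ rounds.

Given the earlier rounds, $z^j_t$ is uniform on an interval of length $r_t^{j-1}/2$. Hence $t$ is tight in round $j$ with conditional probability at most $2/\tau$. Summing over the possible sets of rounds yields

$$\mathbb P(t\in I(\pi,\xi))\le2^n(2/\tau)^{n/2}=(8/\tau)^{n/2}.$$

Because $\pi$ is fixed, this event depends only on $\xi^1_t,\dots,\xi^n_t$. The events for different $t$ are therefore independent. Let $h$ be the least integer greater than $2\ln(18\tau nK)/\ln(\tau/32)$. Since $p\le2^n$,

$$\mathbb P\big(\exists\pi\colon|I(\pi,\xi)|\ge h\big)\le(18\tau nK)^n\,p^h\,(8/\tau)^{nh/2}\le\Big(18\tau nK\,(32/\tau)^{h/2}\Big)^n<1 .$$

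We fix $\xi$ such that $|I(\pi,\xi)|<h$ for *every* record $\pi$.

*Step 3: choosing the record.* We construct $\pi$ round by round such that

$$W(r^j)\ge-\delta-16\tau\delta j. \tag{3.4}$$

This holds for $j=0$. Suppose that the first $j-1$ entries have been chosen. They determine $z^j$, and $0\le z^j\le r^{j-1}$ gives

$$0\ge W(z^j)\ge W(r^{j-1})\ge-\gamma.$$

Apply Step 1 to $z^j$ and take the resulting pair $(a,v)\in\mathcal A\times\Gamma$ as $(a^j,v^j)$. Then $d^j$ is the vector in (3.3).

For a tight index, $r_t^j-z_t^j=0$. For any other index, $d^j\ge0$ forces $d^j_t>r^{j-1}_t/\tau$, and so $r^j_t-z^j_t\le8\tau d^j_t$. Now (3.2) and (3.3) give

$$W(r^j)\ge W(z^j)-8\tau\,w^\top d^j\ge W(r^{j-1})-16\tau\delta .$$

This proves (3.4). In particular, $W(r^n)\ge-\gamma>-1$.

*Step 4: deleting objectives.* Put $I:=I(\pi,\xi)$. A tight round multiplies $r_t$ by at least $\frac12$, and any other round multiplies it by $8$. For $t\notin I$ we thus have $r^n_t\ge\delta\,2^{-n/2}8^{n/2}=2^n\delta\ge2$. Hence $f_t(x)-b_t-r^n_t\le-1$ for all $x\in S$ and $t\notin I$.

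On the other hand, for each $x$ the maximum of these expressions over all $t$ is at least $-\gamma>-1$. It is therefore attained in $I$. Thus $I\neq\emptyset$ and $V_I(b)\ge V_I(b+r^n)\ge-\gamma$. □

Neither the dimension of $S$ nor a Lipschitz constant enters this theorem. It also extends to infinite families of objectives: keeping one almost maximizing index for each $a\in\mathcal A$ reduces them to $p\le K$ at a loss of $2\delta$.

If only a loss below $\delta\ln(1/\delta)$ is allowed, we use a second estimate. Its induction step combines sampling with the minimax theorem, a combination also used in [12].

**Proposition 3.2** *Let $f$, $\delta$, $\mathcal A$ and $K$ be as in Theorem 3.1, and let $\nu\ge1$ be an integer. Then for every $b\in\mathbb{R}^p$ there is a nonempty set $I$ with*

$$|I|\le\nu\,(1+\delta^{-1/\nu}\ln K)\qquad\text{and}\qquad V_I(b)\ge V(b)-(\nu+1)\delta .$$

*Proof.* Put $q:=\delta^{-1/\nu}$ and $r:=\lfloor q\ln K\rfloor+1$. By translating $b$, it suffices to show that $V(b)\le(\nu+1)\delta$ if $V_I(b)<0$ for all $I$ with $1\le|I|\le\nu r$. Under this hypothesis we prove the following for $j=0,\dots,\nu$: whenever $|I|\le(\nu-j)r$, some $x\in S$ satisfies

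$$f_t(x)-b_t\le j\delta\ \text{ for }t\in I,\qquad f_t(x)-b_t\le j\delta+q^{-j}\ \text{ for all }t. \tag{3.5}$$

The case $j=\nu$ is the assertion. The hypothesis for singletons gives $b\ge0$, so the case $j=0$ holds.

Assume the claim for some $j<\nu$, and let $|I|\le(\nu-j-1)r$. For $a\in\mathcal A$ put $E_a:=\{t\mid f_t(a)-b_t>(j+1)\delta\}$. Let $\mathcal A'$ consist of those $a\in\mathcal A$ with

$$E_a\cap I=\emptyset\qquad\text{and}\qquad f(a)-b\le((j+1)\delta+q^{-j})e.$$

Let $w$ be any probability vector on the indices. Since $K\exp(-r/q)<1$, drawing $r$ indices from $w$ shows that some set $I'$ with $|I'|\le r$ meets every $E_a$ of $w$-measure greater than $1/q$. Take $x$ from (3.5) for $I\cup I'$, and take $a\in\mathcal A$ with $f(a)\le f(x)+\delta e$. Then $a\in\mathcal A'$ and $E_a\cap I'=\emptyset$. Thus $E_a$ has measure at most $1/q$, and

$$w^\top(f(a)-b)\le(j+1)\delta+q^{-j-1}.$$

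By the minimax theorem for matrix games, some convex combination of the vectors $f(a)-b$, $a\in\mathcal A'$, obeys this bound in every component. By convexity, the same combination of the points $a$ satisfies (3.5) for $j+1$. □

We return to (SOP$^*$). Let $H(\varepsilon)$ be the least $h$ such that every $b\in\mathbb{R}^{T_\varepsilon}$ admits a set $I\subseteq T_\varepsilon$ with $1\le|I|\le h$ and $V_I(b)\ge V_{T_\varepsilon}(b)-\eta$.

**Theorem 3.3** *Suppose that Assumption 2.1 holds and that $\varepsilon$ is small.*

*(i) Let $\ln^2(1/\varepsilon)\le\sigma\le1/\varepsilon$ and $N(\varepsilon/\sigma)\le\sigma^\kappa$ for an integer $\kappa\ge1$. Then $H(\varepsilon)\le20\kappa$. Moreover, every weakly minimal solution of* (SOP$^*$) *is weakly $\varepsilon$-minimal for* (MOP($I$)) *for some $I\subseteq T_\varepsilon$ with $|I|\le20\kappa$.*

*(ii) If $52\le\sigma\le1/\varepsilon$, then $H(\varepsilon)\le\sigma\,\varepsilon^{-52/\sigma}\,(1+\ln N(\varepsilon/\sigma))$.*

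*Proof.* Put $\delta:=\varepsilon/\sigma\ge\varepsilon^2$. A smallest $(\delta,k^0)$-approximation is a $\delta$-cover for $(f_t)_{t\in T_\varepsilon}$.

For (i), apply Theorem 3.1 with $\tau:=\sigma^{1/4}$. Here $n\le c\ln(1/\varepsilon)\le c\sqrt\sigma$. For small $\varepsilon$, the number $\sigma$ is so large that

$$17\tau n\delta\le\eta,\qquad18\tau n\le\sigma,\qquad\tau/32\ge\sigma^{1/5}.$$

Hence $H(\varepsilon)\le10(\kappa+1)\le20\kappa$. If $\bar x$ is weakly minimal and $b_t:=f_t(\bar x)$, then Lemma 2.2 and (2.1) give $V_{T_\varepsilon}(b)\ge-2\eta$. So $V_I(b)\ge-3\eta\ge-\varepsilon$ for some $I$ of the stated size.

For (ii), apply Proposition 3.2 with $\nu:=\lfloor\sigma/13\rfloor-1\ge\sigma/26$. Then $(\nu+1)\delta\le\eta$ and $\delta^{-1/\nu}\le\varepsilon^{-52/\sigma}$. □

In [7, Theorem 3.12], one large set of functionals serves all solutions. In part (i) the set $I$ depends on the solution, but it is small enough that all candidates can be tried.

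### 3.2 Computing approximations

In this subsection, $f:=(f_t)_{t\in T_\varepsilon}$, $p:=|T_\varepsilon|$ and $V:=V_{T_\varepsilon}$. Let $G:=\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$, and let $\hat f(x)$ be obtained by rounding $f(x)$ up to $G$ in each component. With $M:=p|G|$, there are at most $M^h$ pairs $(I,b)$ with $I\subseteq T_\varepsilon$, $1\le|I|\le h$ and $b\in G^I$. For small $\varepsilon$,

$$1/\varepsilon\le M\qquad\text{and}\qquad6M\le\varepsilon^{-(m+1)}. \tag{3.6}$$

The following algorithm builds an outer estimate of the attainable objective vectors from small subproblems. It then tests whether this estimate is accurate.

**Algorithm 3.4** For $h=1,2,\dots$ perform the following steps.

1. Solve (SP($I,b$)) for all $I\subseteq T_\varepsilon$ with $1\le|I|\le h$ and all $b\in G^I$. Let $D$ be the set of all $b\in G^{T_\varepsilon}$ with $V_I(b)\le0$ for all these $I$.
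2. For $j\in\{3,6\}$, choose a smallest set $Z_j\subseteq D$ such that each $b\in D$ admits a $z\in Z_j$ with $z\le b+j\eta e$.
3. If $|Z_3|\le M^h$, solve (SP($T_\varepsilon,z$)) for all $z\in Z_3\cup Z_6$, obtaining minimizers $x^z$. If, in addition, $V(z)\le\eta$ for all $z\in Z_3$, return $\mathcal A:=\{x^z\mid z\in Z_6\}$ and stop.

Step 2 is a finite computation that does not access $F$. We do not claim that it can be done efficiently.

**Theorem 3.5** *Suppose that Assumption 2.1 holds and that $\varepsilon$ is small. Then Algorithm 3.4 returns an $(\varepsilon,k^0)$-approximation $\mathcal A$ with $|\mathcal A|\le N(\varepsilon/13)$. Every nonempty finite set $\mathcal A'\subseteq S$ satisfies*

$$\mathrm{Err}(\mathcal A'\mid\mathcal A)\le\mathrm{Err}(\mathcal A'\mid S)\le\mathrm{Err}(\mathcal A'\mid\mathcal A)+\varepsilon. \tag{3.7}$$

*The number $Q$ of scalar subproblems obeys the following bounds.*

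*(i) If $\ln^2(1/\varepsilon)\le\sigma\le1/\varepsilon$ and $N(\varepsilon/\sigma)\le\sigma^\kappa$ for an integer $\kappa\ge1$, then $Q\le\varepsilon^{-20(m+1)\kappa}$.*

*(ii) If $52\le\sigma\le1/\varepsilon$, then $\ln Q\le2(m+1)\,\sigma\,\varepsilon^{-52/\sigma}\,(1+\ln N(\varepsilon/\sigma))\ln(1/\varepsilon)$.*

*Proof.* In every iteration, $\hat f(x)\in D$ for all $x\in S$. Let $\mathcal A^0$ be a smallest $(\eta,k^0)$-approximation. If $V(b)\le i\eta$, then $f(x)\le b+i\eta e$ for some $x$, and hence $\hat f(a)\le b+(i+2)\eta e$ for some $a\in\mathcal A^0$. For $i\in\{1,4\}$ this shows

$$V\le i\eta\text{ on }D\quad\Longrightarrow\quad|Z_{i+2}|\le N(\eta). \tag{3.8}$$

Suppose that the algorithm stops. The test in Step 3 and the definition of $Z_3$ give $V\le4\eta$ on $D$. Thus $|\mathcal A|\le N(\eta)$ by (3.8). For $x\in S$, choose $z\in Z_6$ with $z\le\hat f(x)+6\eta e$. Then

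$$f(x^z)\le z+4\eta e\le f(x)+11\eta e .$$

By (2.1) and Lemma 2.2, $\mathcal A$ is an $(\varepsilon,k^0)$-approximation. The first inequality in (3.7) follows from $\mathcal A\subseteq S$, and the second from transitivity of $\preccurlyeq^*_C$.

Now let $h\ge H(\varepsilon)$ and $M^h\ge N(\eta)$. In iteration $h$ we have $V\le\eta$ on $D$, so $|Z_3|\le M^h$ by (3.8). The algorithm therefore stops in this iteration at the latest. Since $|Z_6|\le|Z_3|$, iteration $j$ uses at most $3M^j$ subproblems. By (3.6),

$$Q\le6M^h\le\varepsilon^{-(m+1)h}.$$

For (i), take $h=20\kappa$. For (ii), take the bound of Theorem 3.3(ii), rounded up. In both cases $h\ge H(\varepsilon)$ and $M^h\ge N(\varepsilon/\sigma)\ge N(\eta)$. □

The quantity $\mathrm{Err}(\mathcal A'\mid\mathcal A)$ involves only finitely many image sets and can be evaluated by [7, Theorem 3.18]. So (3.7) encloses the approximation error of any finite set.

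For fixed $\alpha\in(0,1]$, take $\sigma=\varepsilon^{-\alpha}$ and the least admissible $\kappa$ in (i). For all sufficiently small $\varepsilon$, depending also on $\alpha$, this gives the polynomial bound

$$Q\le\Big(\varepsilon^{-1}\,N(\varepsilon^{1+\alpha})^{1/\alpha}\Big)^{20(m+1)}. \tag{3.9}$$

If a bound for $N$ at a still finer accuracy is known, Step 2 can be avoided. A fixed list of epsilon-constraint problems then suffices. Put

$$\Phi(x):=\frac1{2p}\sum_{t\in T_\varepsilon}f_t(x)^2 .$$

**Theorem 3.6** *Suppose that Assumption 2.1 holds, that $\varepsilon$ is small, and that $N(\varepsilon^{m+3})\le\varepsilon^{-\kappa}$ for an integer $\kappa\ge1$. Consider the at most $\varepsilon^{-10(m+1)\kappa}$ convex problems*

$$\min_{x\in S}\Phi(x)\quad\text{s.t.}\quad f_t(x)\le b_t+\eta\ \text{ for }t\in I, \tag{3.10}$$

*where $I\subseteq T_\varepsilon$, $1\le|I|\le10\kappa$ and $b\in G^I$. Any choice of one minimizer for each feasible problem is an $(\varepsilon,k^0)$-approximation of* (SOP$^*$).

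*Proof.* The minimizers are weakly minimal, since a strict decrease of all $f_t$ preserves feasibility and decreases $\Phi$.

Fix $x^0\in S$ and put $z:=\hat f(x^0)+\eta e$ and $\beta:=\eta^2/(4p)$. Let $x^1$ minimize $\Phi$ over $S$ subject to $f(x)\le z$. For $x\in S$, let $\theta$ be the maximum of $0$, of $\Phi(x)-\Phi(x^1)+\beta$, and of all $f_t(x)-z_t$. With $\lambda:=\theta/(\theta+\eta)$, the point $(1-\lambda)x+\lambda x^0$ satisfies $f\le z$. Since $0\le\Phi\le\frac12$ and $\eta\le\frac12$,

$$\Phi(x^1)\le\Phi(x)+\lambda/2\le\Phi(x^1)-\beta+\theta/\eta .$$

So $\theta\ge\beta\eta$. Thus the $p+1$ functions $(f,\Phi)$ have minimax value at least $\beta\eta$ for the reference point $(z,\Phi(x^1)-\beta)$.

The function $y\mapsto y^2/2$ is increasing and $1$-Lipschitz on $[0,1]$. Hence every $\delta$-cover for $f$ is one for $(f,\Phi)$. Apply Theorem 3.1 with $\delta=\varepsilon^{m+3}$ and $\tau=\varepsilon^{-1/2}$. For small $\varepsilon$, the loss $17\tau n\delta$ is less than $\beta\eta$, because $\beta\eta\ge c\,\varepsilon^{m+2}$. Also $18\tau n\le1/\varepsilon$ and $\tau/32\ge\varepsilon^{-2/5}$. So at most $5(\kappa+1)\le10\kappa$ of the functions already have a positive minimax value.

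Let $I$ consist of their indices in $T_\varepsilon$, with one index added if there are none. Then $f_t(x)\le z_t$ for $t\in I$ implies $\Phi(x)>\Phi(x^1)-\beta$. Let $x^2$ be the chosen minimizer of (3.10) for this $I$ and $b_t=\hat f_t(x^0)$. The midpoint of $x^1$ and $x^2$ is feasible for that problem, so

$$\Phi(x^2)\le\tfrac12\Phi(x^1)+\tfrac12\Phi(x^2)-\tfrac1{8p}\|f(x^1)-f(x^2)\|_2^2 .$$

It follows that $\|f(x^1)-f(x^2)\|_2^2\le4p\beta=\eta^2$. Hence $f(x^2)\le z+\eta e\le f(x^0)+3\eta e$, and (2.1) completes the proof. □

## 4 Worst-case examples

We now show that other scalarizations cannot do substantially better. Call $\varphi\colon\mathcal K\to\mathbb{R}\cup\{+\infty\}$ *admissible* if it is monotone for $\preccurlyeq^*_C$, quasiconvex with respect to Minkowski combinations, and lower semicontinuous for the Hausdorff distance. Weighted sums, (SP($I,b$)) and (3.10) all have the form $\min_{x\in S}\varphi(F(x))$ with admissible $\varphi$.

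A *method* is a deterministic procedure that knows $S$, $C$, $k^0$ and $\varepsilon$, and learns about $F$ only by choosing admissible functions adaptively. Each time it receives the optimal value and, if this is finite, an arbitrary minimizer together with its image set. We consider two tasks.

- **(A)** Return an $(\varepsilon,k^0)$-approximation consisting of minimizers received.
- **(B)** Given a finite set $\mathcal A'\subseteq S$ and its images, return an interval of length $\varepsilon$ that contains $\mathrm{Err}(\mathcal A'\mid S)$.

Algorithm 3.4 solves both. Our examples are built from multiobjective problems by the next lemma.

**Lemma 4.1** *There is a constant $c_0>0$, depending only on $C$ and $k^0$, with the following property. If $0<\Lambda\le c_0\,p^{-2/(m-1)}$, then there is a continuous map $A\colon[0,\Lambda]^p\to\mathcal K$ that preserves convex combinations and satisfies, for all $\delta\ge0$,*

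$$A(y)-\{\delta k^0\}\preccurlyeq^*_CA(y')\quad\Longleftrightarrow\quad y\le y'+\delta e .$$

*Proof.* Within the hyperplane $E:=\{\ell\mid\ell^\top k^0=1\}$, the set $B$ contains $p$ disjoint balls with centers $\ell^i$ and radius $\rho=c\,p^{-1/(m-1)}$. On $E$ put

$$\omega_i(\ell):=\max\{0,1-\|\ell-\ell^i\|_2^2/\rho^2\}^3.$$

Extend $\omega_i$ positively homogeneously to the half-space $\{\ell^\top k^0>0\}$, and by zero elsewhere. Fix $R>0$ with $R\|\ell\|_2\le\frac14$ on $B$, and define

$$h_y(\ell):=\tfrac12\ell^\top k^0+R\|\ell\|_2+\sum_{i=1}^py_i\,\omega_i(\ell).$$

Along $E$, the Hessian of the norm is uniformly positive definite on $B$. The Hessian of the last sum has norm at most $30\Lambda/\rho^2$ and vanishes outside $B$. For small $c_0$, the function $h_y$ is therefore convex on $E$, and by homogeneity on the open half-space. Outside $C^*$ it agrees with a convex function. So $h_y$ is locally convex on $\mathbb{R}^m\setminus\{0\}$. As it is continuous and $m\ge2$, it is convex.

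Thus $h_y$ is the support function of a compact convex set $A(y)$, which depends affinely and continuously on $y$. For $\ell\in B$ and $c_0\le\frac14$,

$$g_{(u,\ell)}(A(y))=h_y(\ell)\le1,\qquad g_{(l,\ell)}(A(y))=\tfrac12-R\|\ell\|_2\ge0 .$$

Hence $A(y)\in\mathcal K$. On $B$, the functions $\omega_i$ have disjoint supports and values in $[0,1]$, and $\omega_i(\ell^i)=1$. Lemma 2.2 now gives the equivalence for $*\in\{u,s\}$. For $*=l$, use $\{k^0\}-A(\Lambda e-y)$ instead. □

The next lemma hides one important image set among many candidates. Its midpoint condition is in the spirit of the hiding sets of [9].

**Lemma 4.2** *Let $0<\delta\le\varepsilon$, and let $\Lambda$ and $p$ be as in Lemma 4.1. Let $P\subseteq[0,\Lambda]^p$ be a polytope, and let $P'\subseteq P$ and $Z\subseteq[0,\Lambda]^p$ be finite. Assume that*

*(a) each $y\in P$ admits a $y'\in P'$ with $y'\le y+\frac\delta2e$,*

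*(b) $\max_i(y_i-z_i)\ge2\varepsilon$ for all $y\in P$ and $z\in Z$,*

*(c) for distinct $z,z'\in Z$, some $y\in P$ satisfies $y\le\frac12(z+z')$.*

*Consider the problems that satisfy Assumption 2.1 and $N(\delta)\le|P'|(2\Lambda/\delta+1)$. On this class, every method for task (A) or (B) needs at least $|Z|$ subproblems in the worst case.*

*Proof.* Let $S:=\{((1-\lambda)y,\lambda)\mid y\in P,\ \lambda\in[0,1]\}$, which is a polytope. Fix $z^0\in P$. For $z\in Z\cup\{z^0\}$ and $(x,\lambda)\in S$, put $F_z(x,\lambda):=A(x+\lambda z)$. These problems satisfy Assumption 2.1 and agree on $P\times\{0\}$.

Replace $y$ by $y'$ from (a), and round $\lambda$ down to a multiple of $\delta/(2\Lambda)$. This increases each component of $(1-\lambda)y+\lambda z$ by at most $\delta$. So all these problems belong to the class.

Run the method on $F_{z^0}$, always answering with a minimizer in $P\times\{0\}$. For a chosen $\varphi$, the function $\psi:=\varphi\circ A$ is monotone and quasiconvex, and the reported value is $v:=\min_P\psi$. We claim that the answer is invalid for at most one $F_z$ with $z\in Z$.

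Otherwise there are distinct $z^1,z^2\in Z$ and points $y^i=(1-\lambda_i)\bar y^i+\lambda_iz^i$ with $\bar y^i\in P$ and $\psi(y^i)<v$. Necessarily $\lambda_1,\lambda_2>0$. The point

$$y:=\frac{\lambda_2y^1+\lambda_1y^2}{\lambda_1+\lambda_2}$$

is a convex combination of a point of $P$ and $\frac12(z^1+z^2)$. By (c), it lies above a point of $P$, so $\psi(y)\ge v$. Quasiconvexity gives $\psi(y)<v$, a contradiction.

If the method stops after fewer than $|Z|$ subproblems, all answers are therefore valid for some $F_z$ with $z\in Z$. By (b), no subset of $P\times\{0\}$ is an $(\varepsilon,k^0)$-approximation for this problem. So the method fails at task (A). For task (B), take $\mathcal A':=P'\times\{0\}$. Its error is at most $\varepsilon/2$ for $F_{z^0}$ and at least $2\varepsilon$ for $F_z$. No interval of length $\varepsilon$ contains both values. □

The first family of examples matches the exponent in Theorem 3.5(i) up to an absolute factor.

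**Theorem 4.3** *Let $\varepsilon$ be small, let $\sigma\ge17$, and let $\kappa$ be an integer with $4\le\kappa\le\varepsilon^{-(m-1)/4}$. On the problems satisfying Assumption 2.1 and $N(\varepsilon/\sigma)\le\sigma^\kappa$, every method for task (A) or (B) needs at least $\varepsilon^{-(m-1)\kappa/77}$ subproblems in the worst case.*

*Proof.* Put

$$h:=\lfloor\kappa/4\rfloor\ge\kappa/7,\quad q:=\lfloor\varepsilon^{-(m-1)/5}\rfloor,\quad p:=hq,\quad\Lambda:=8\varepsilon,\quad\delta:=\varepsilon/\sigma.$$

Then $\Lambda p^{2/(m-1)}\le8\varepsilon^{1/10}\le c_0$. Index the coordinates by pairs $(i,j)$ with $i\le h$ and $j\le q$. Let $P$ consist of the vectors with $y_{ij}=x_i$, where $x\in[0,4\varepsilon]^h$ and $\sum_ix_i\ge2\varepsilon h$. Rounding the $x_i$ up to a uniform grid in $[0,4\varepsilon]$ gives (a) with $|P'|\le(8\sigma+2)^h$. Thus

$$|P'|(2\Lambda/\delta+1)\le(17\sigma)^{h+1}\le\sigma^{4h}\le\sigma^\kappa .$$

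Choose a maximal set of words $J\in\{1,\dots,q\}^h$ any two of which differ in at least $h/2$ positions. At most $2^hq^{h/2}$ words differ from a given word in fewer positions. So, as in the Gilbert–Varshamov bound, the set has at least $(\sqrt q/2)^h\ge\varepsilon^{-(m-1)h/11}$ elements.

For each chosen word, put $z^J_{ij}:=0$ if $j=J_i$ and $z^J_{ij}:=8\varepsilon$ otherwise. Let $Z$ be the set of these vectors. Condition (b) holds because some $x_i$ is at least $2\varepsilon$. For (c), take $x_i=4\varepsilon$ where the two words differ and $x_i=0$ elsewhere. Lemma 4.2 gives the assertion. □

The second family shows that a factor of the form $\varepsilon^{-c/\sigma}$ in Theorem 3.5(ii) is unavoidable.

**Theorem 4.4** *Let $\varepsilon$ be small and let $\sigma\ge1$ be an integer with $(9\sigma)^{20\sigma}\le1/\varepsilon$. Put $n:=\lfloor\varepsilon^{-1/(20\sigma)}\rfloor$. On the problems satisfying Assumption 2.1 and $N(\varepsilon/\sigma)\le1/\varepsilon$, every method for task (A) or (B) needs at least $2^n$ subproblems in the worst case.*

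*Proof.* Put $L:=8\sigma<n$, $q:=nL\le n^2$, $p:=2n$, $\Lambda:=4\varepsilon q^L$ and $\delta:=\varepsilon/\sigma$. Then $\Lambda p^2\le16\varepsilon n^{18\sigma}\le16\varepsilon^{1/10}\le c_0$.

Split the coordinates into $n$ pairs, and let $v^i$ be the indicator vector of pair $i$. Let $P'$ consist of

$$a^{ij}:=2\varepsilon q^{L-j}v^i+\frac{2\varepsilon j}{L}\,e\qquad(1\le i\le n,\ 0\le j<L)$$

and of $\bar a:=2\varepsilon e$. We assign level $j$ to $a^{ij}$ and level $L$ to $\bar a$. Put $P:=\operatorname{conv}(P')$. Let $Z$ consist of the $2^n$ vectors that have one entry $\Lambda$ and one entry $0$ in each pair.

Two distinct vectors of $Z$ differ on some pair $i$. Their midpoint is then at least $\frac\Lambda2v^i=a^{i0}$, which proves (c).

Write $y\in P$ as a convex combination of the points of $P'$, with weight $\mu$ on $\bar a$. Some $i$ receives total weight at least $(1-\mu)/n$. Both entries of $y$ in pair $i$ are then at least $2\varepsilon\mu+2\varepsilon q(1-\mu)/n\ge2\varepsilon$. This proves (b).

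For (a), let $\lambda$ be the mean level of the combination, and note that $4\varepsilon/L=\delta/2$. If $\lambda\ge L-2$, then $\bar a\le y+\frac\delta2e$. Otherwise put $j:=\lfloor\lambda\rfloor+1\le L-2$. By Markov's inequality, the levels up to $j$ have total weight at least $1/(j+1)\ge1/L$. Some $i$ thus receives weight at least $1/q$ on these levels, and

$$y\ge2\varepsilon q^{L-j-1}v^i+\frac{2\varepsilon\lambda}L\,e\ge a^{i,j+1}-\frac\delta2\,e .$$

Finally,

$$|P'|(2\Lambda/\delta+1)=(nL+1)(8\sigma q^L+1)\le n^{16\sigma+3}\le1/\varepsilon,$$

so Lemma 4.2 applies. □

We can now state which accuracy $\varepsilon/\sigma$ a method can compete with. A bound is called quasi-polynomial if its logarithm is bounded by a polynomial in the logarithms of its arguments.

**Corollary 4.5** *Fix $C$, $k^0$ and $*$, and let $\sigma=\sigma(\varepsilon)\in[1,1/\varepsilon]$. Consider task (A) or (B) under Assumption 2.1 as $\varepsilon\to0$.*

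*(i) Some method uses a number of subproblems polynomial in $1/\varepsilon$ and $N(\varepsilon/\sigma)$ if and only if*

$$\liminf_{\varepsilon\to0}\frac{\ln\sigma}{\ln(1/\varepsilon)}>0 .$$

*(ii) Some method uses a number quasi-polynomial in these quantities if and only if*

$$\liminf_{\varepsilon\to0}\frac{\sigma\,\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}>0 .$$

*Proof.* The number $N(\varepsilon/\sigma)$ is nondecreasing in $\sigma$. Sufficiency therefore follows from (3.9) in case (i). In case (ii), it follows from Theorem 3.5(ii), applied with a fixed small multiple of $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ in place of $\sigma$.

For necessity, pass to a sequence along which the respective quotient tends to zero. In (i), we may assume $\sigma\ge17$, and we apply Theorem 4.3 with $\kappa:=\lceil\ln(1/\varepsilon)/\ln\sigma\rceil$. Then $\sigma^\kappa\le\varepsilon^{-2}$, while $\kappa\to\infty$. In (ii), we apply Theorem 4.4 with $\lceil\sigma\rceil$. Its hypothesis eventually holds, and $n$ exceeds every fixed power of $\ln(1/\varepsilon)$. □

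The last example shows that the convexity of the problem cannot be dropped.

**Example 4.6** *Let $\Lambda:=4\varepsilon$, and let $p=2n$ be as large as Lemma 4.1 permits, so that $n\ge c\,\varepsilon^{-(m-1)/2}$. Define $v^i$ and $Z$ as in the proof of Theorem 4.4. On $S:=\{0,\dots,n\}$, put $F_z(i):=A(2\varepsilon v^i)$ for $i\ge1$ and $F_z(0):=A(z)$, where $z\in Z\cup\{2\varepsilon v^1\}$. All values are convex, and $N(\delta)\le n+1$ for every $\delta$.*

*Conditions (b) and (c) of Lemma 4.2 hold for the finite set $P=\{2\varepsilon v^1,\dots,2\varepsilon v^n\}$. As in that lemma, each subproblem excludes at most one $z\in Z$. Every method thus needs $2^n$ subproblems on one of these problems, although $n+1$ points describe it exactly.*

## 5 Conclusion and Outlook

For convex problems satisfying Assumption 2.1, the two parts of the approach in [7] are linked: the size of an approximation bounds the number of objectives needed at one time. As a result, approximations and enclosures of approximation errors can be obtained from a number of scalar subproblems that is polynomial in $1/\varepsilon$ and $N(\varepsilon^{1+\alpha})$, for fixed $m$ and $\alpha\in(0,1]$. Within the model of Section 4, we determined the order of the exponent in the range covered by Theorems 3.5(i) and 4.3, as well as the thresholds for polynomial and quasi-polynomial counts.

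We have not optimized the constants. It remains open whether the set computations in Algorithm 3.4 can be replaced by computations whose cost is also polynomial. Theorem 3.6 avoids them, but it requires a bound on $N(\varepsilon^{m+3})$ in advance.
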